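# The Minimax Value of a Market Data Feed in Online Market Making

Claude

*Autonomous unpublished manuscript*

## Abstract

In online market making, the optimal regret is of order $T^{2/3}$ if the maker sees only its own trades, and of order $\sqrt T$ if it also sees the whole order book for free. Real data feeds are partial, and they are sold at a price. We determine what such a feed is worth. Suppose that an unexecuted order at distance $u$ from the nearer quote is reported with probability $k(u)$, where $k$ is any nonincreasing function, and that each report costs $c$. We prove that the minimax regret, fees included, is
$$\min\Big\{T^{2/3},\ \min\big\{\sqrt{T/\rho},\ T^{4/7}\kappa^{-1/7}\big\}+c^{1/5}T^{3/5}\Big\}$$
up to a factor $O(\log T)$, where $\kappa=\int_0^1k$ and $\rho$ solves $\int_\rho^1k=\rho^2$. The upper bound holds with high probability against adaptive prices and needs no regularity of the valuation distribution. The lower bound holds for each feed separately, even when the price is constant. In particular, a feed of limited depth has an intermediate regime with exponent $4/7$, and a constant fee per report gives regret $T^{3/5}$. We also determine the cost of hidden orders for all feeds except nearly complete ones.

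## 1 Introduction

A market maker keeps a bid and an ask standing for an asset, and profits when others trade against them. To place these quotes well, it must learn the prices at which others are willing to trade. Its own executions give one source of information. The resting orders of the limit order book, which exchanges sell as a data feed, give another.

Online learning measures this information by the regret against the best fixed quotes. Cesa-Bianchi et al. (2025) proved that executions alone lead to regret of order $T^{2/3}$. Maran and Restelli (2026) asked what the order book adds, and modelled it by revealing the taker's valuation whenever no trade takes place. They obtained regret $\widetilde O(\sqrt T)$ for independent or mean-reverting market prices and $\widetilde O(T^{2/3})$ for adversarial ones. Vischi et al. (2026) improved the latter bound to $\widetilde O(\sqrt T)$.

These results compare having no book with having a complete book for free. The choices open to a market maker lie in between. A feed may show only the levels nearest to the quotes. Not every trader leaves a visible order, and limit orders become rarer with distance from the quotes (Bouchaud et al., 2002; Cont et al., 2010). The data must also be paid for. The two known rates do not say which part of the book matters, or what price is too high.

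### 1.1 Original contribution

We describe a feed by a nonincreasing *visibility kernel* $k$ and a *fee* $c$ per message. For every such feed we find the minimax regret up to one logarithmic factor. It is
$$\Psi_T(k,c):=\min\Big\{T^{2/3},\ \min\big\{\sqrt{T/\rho},\ T^{4/7}\kappa^{-1/7}\big\}+c^{1/5}T^{3/5}\Big\}.\tag{1}$$
The kernel enters only through its *mass* $\kappa$ and its *reach* $\rho\in[0,1)$, defined by
$$\kappa=\int_0^1k(u)\,du,\qquad \int_\rho^1k(u)\,du=\rho^2 .\tag{2}$$
The known rates are the cases $k\equiv0$ and $k\equiv1$, $c=0$. The results between them are the following.

1. **Depth.** If the book is free but visible only within distance $D$ of the quotes, there are three regimes. The regret is $\sqrt{T/D}$ for $D\ge T^{-1/5}$, then $T^{4/7}D^{-1/7}$ down to $D=T^{-2/3}$, and $T^{2/3}$ below that.

2. **Breadth against depth.** Equation (2) gives $\kappa/2\le\rho\le\sqrt\kappa$. Among feeds of equal mass, a uniform sample of the book is therefore the most valuable, and a complete view of the nearest levels is the least valuable, up to the logarithmic factor.

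3. **Price.** A complete feed with a constant fee gives regret $T^{3/5}$. It improves the exponent at every fee polynomially smaller than $T^{1/3}$, although one trade earns at most $1$.

4. **Hidden orders.** If up to a fraction $\zeta$ of the messages can be withheld selectively, a term $\zeta^{1/3}T^{2/3}$ is added to the sum in (1). This term is necessary whenever $k(1/16)\le1/2$.

The algorithm gives the two sources of information different jobs. Trades estimate the average reward over a window of nearby quotes, and messages estimate only the variation inside the window. The windows are built from the maker's own sampling distribution, which is why no smoothness is needed.

## 2 Setting

There are $T\ge2$ rounds. In round $t$ the environment chooses a law $\mathcal D_t$ on $[0,1]^2$ as a function of the past, and draws from it a taker's valuation $V_t$ and a market price $M_t$. At the same time, using private randomness, the maker posts a bid and an ask $(B_t,A_t)\in\mathcal U:=\{(b,a):0\le b<a\le1\}$. It buys if $V_t\le B_t$, sells if $V_t\ge A_t$, and does not trade otherwise. The reward is $r(B_t,A_t;V_t,M_t)$, where
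$$r(b,a;v,m)=\mathbf 1\{v\le b\}(m-b)+\mathbf 1\{v\ge a\}(a-m).$$

Some restriction on valuations is necessary, even with full feedback (Vischi et al., 2026). We allow either of the two used in earlier work.

**Assumption 1 (Valuations).** One of the following holds.

- **(a)** The $V_t$ are i.i.d. with an arbitrary unknown c.d.f. $F$, and prices are chosen adaptively. That is, $\mathcal D_t=F\otimes\delta_{M_t}$. In this case we put $L=0$.
- **(b)** Each $\mathcal D_t$ is arbitrary, except that the law of $V_t$ has a density bounded by $L$.

**Assumption 2 (Data feed).** The maker knows a nonincreasing $k:[0,1]\to[0,1]$ and a fee $c\ge0$. Along with its quotes it chooses a measurable *filter* $\varphi_t:[0,1]\to[0,1]$. After the round it sees $M_t$ and whether it bought, sold or did neither. If $B_t<V_t<A_t$, then with probability
$$\varphi_t(V_t)\,k\big(\min\{V_t-B_t,\ A_t-V_t\}\big)\tag{3}$$
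it also receives a message containing $V_t$ and pays $c$. We write $O_t\in\{0,1\}$ for the indicator of a message.

The filter specifies which price levels the maker subscribes to, and at what sampling rate. When $c=0$ it plays no role, since the maker can discard messages itself.

Let $J_t(b,a)$ be the mean of $r(b,a;V,M)$ under $\mathcal D_t$. The regret, fees included, is
$$R_T=\sup_{(b,a)\in\mathcal U}\sum_{t=1}^T\big(J_t(b,a)-J_t(B_t,A_t)\big)+c\sum_{t=1}^TO_t .$$
The model of Maran and Restelli (2026) is the case $k\equiv1$, $c=0$ under Assumption 1(a). Throughout, $C$ denotes a universal constant whose value may change between occurrences, and $1/0=\infty$.

## 3 Partial Feeds with a Message Fee

We begin with an informal derivation of (1). Cut the price axis into $1/w$ pieces of probability about $w$. Choosing among the pieces from trades alone is a bandit problem with regret $\sqrt{T/w}$, or $\epsilon=(wT)^{-1/2}$ per round. With $n$ messages, the variation of $F$ inside a piece is estimated to within $\sqrt{w/n}$. This matches $\epsilon$ when $n=w^2T$.

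The orders of interest may lie at distance about $w$ from every good quote, and there are two ways to see them. Staying at good quotes yields about $T\int_w^1k$ messages, which is enough when $w\le\rho$. Moving a quote closer costs about $w$ per round, so it is affordable in $\epsilon T/w$ rounds. This yields $\kappa\epsilon T/w$ messages, which is enough when $w^7\le\kappa^2/T$. In either case the bill $cw^2T$ must not exceed $\epsilon T$.

Accordingly, define
$$w_k=\max\{\rho,(\kappa^2/T)^{1/7}\},\qquad w_c=(c^2T)^{-1/5},\qquad w_\star=\max\big\{T^{-1/3},\min\{w_k,w_c\}\big\}.\tag{4}$$
Then $w_\star\le1$, and substitution gives $\sqrt{T/w_\star}\le\Psi_T(k,c)\le3\sqrt{T/w_\star}$.

### 3.1 Algorithm

Set $w=w_\star$, $\eta=\sqrt{w/T}$ and $\beta=4\eta$. Suppose for now that $w\ge2T^{-1/3}$, and set
$$K=\lceil\sqrt T\rceil,\qquad\gamma=(Tw^3)^{-1/2}\le1/2 .$$

A bid learner proposes a price $X$, and an ask learner independently proposes a price $Y$. Following Cesa-Bianchi et al. (2025), the maker posts $B=\min\{X,Y\}$ and $A=\max\{X,Y\}$. We describe the bid learner and omit the round index. The ask learner is its mirror image under the map $x\mapsto1-x$, applied to quotes, valuations and market prices.

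**Arms.** Arm $i\in\{0,\dots,K\}$ is the law $\nu_i$ of
$$X=\min\{1,\ X_0+\xi\},\qquad X_0=(i+U)/K .$$
Here $U$ is uniform on $[0,1]$. The independent shift $\xi$ is $0$ with probability $1-\gamma$, and is exponential with mean $w$ otherwise. Given weights $q$ on the arms, $X$ has law $\nu=\sum_iq_i\nu_i$. All weights will be positive, so $\nu$ has a positive density on $(0,1)$, and its only atom is at $1$.

**Filter.** Before drawing its quotes, the maker computes the *visibility* of each price $v$,
$$\pi(v)=\mathbb E\big[\mathbf 1\{B<v<A\}\,k(\min\{v-B,A-v\})\big],$$
where the expectation is over $X$ and $Y$. It uses the filter $\varphi(v)=\min\{1,w^2/\pi(v)\}$. A valuation $v$ then produces a message with probability $\bar\pi(v):=\min\{\pi(v),w^2\}$.

**Windows.** Cut $(0,1)$ into $\lceil1/\lambda\rceil$ open intervals of equal length, called *blocks*, with $\lambda$ given by Proposition 1 below. For a block $I$ of mass $m_I=\nu(I)$ and a point $x\in I$, let
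$$\alpha(x)=\frac{\nu(I\cap(0,x))}{m_I},\qquad z(x)=\log\frac{\alpha(x)}{1-\alpha(x)},\qquad h(x)=m_I\,\alpha(x)(1-\alpha(x)),\qquad\theta_I=\frac{w}{\lambda+m_I}.$$
The right and left windows of $x$ are
$$W^\pm(x)=\{y\in I:\ 0<\pm(z(y)-z(x))\le\theta_I\}.$$
Each has $\nu$-mass of order $\theta_Ih(x)$. The next result shows that the visibility of a price is large wherever its windows are heavy. It is the only step of the upper bound that uses the shape of $k$.

**Proposition 1.** *If $2T^{-1/3}\le w\le w_k$, there is $\lambda\in[w,1]$, depending only on $k$, $w$ and $T$, such that for all positive weights of the two learners and every $v$ in a block,*
$$\pi(v)\ge\frac{w^2}{15\log T}\cdot\frac{h(v)}{\lambda}.$$

**Estimator.** The loss of bid $x$ is $\ell(x)=1-(M-x)\mathbf 1\{V\le x\}$. Once $M$ is known, let $W(x)=W^+(x)$ if $M\ge x$, and $W(x)=W^-(x)$ otherwise. Let
$$H_x(v)=\frac{\nu(W(x)\cap[v,1])}{\nu(W(x))}$$
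be the probability that a bid drawn from this window trades with valuation $v$. We split the loss as
$$\ell(x)=\underbrace{1-(M-x)H_x(V)}_{\ell^{\rm tr}(x)}+\underbrace{(M-x)\big(H_x(V)-\mathbf 1\{V\le x\}\big)}_{\ell^{\rm bk}(x)} .$$
The first part is estimated from trades and the second from the book:
$$\widehat\ell(x)=\frac{\mathbf 1\{X\in W(x)\}\big(1-(M-x)\mathbf 1\{V\le X\}\big)}{\nu(W(x))+\beta}+\frac{O\,\ell^{\rm bk}(x)}{\bar\pi(V)+\beta}.\tag{5}$$
The loss $\ell(1)=2-M$ is known, and we put $\widehat\ell(1)=\ell(1)/(1+\beta)$.

The term $\beta$ is implicit exploration (Kocák et al., 2014; Neu, 2015). The side of the window is chosen to make $\ell^{\rm bk}\ge0$. This matters because messages are rare and carry large importance weights, and exponential weights tolerates large loss estimates only when they are nonnegative.

> **Algorithm 1: Trade-Anchored Hedge (TAH).** For $t=1,\dots,T$:
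> 1. Set $q_{t,i}\propto\exp\big(-\eta\sum_{\tau<t}\widehat\ell_{\tau,i}\big)$, and likewise for the ask learner.
> 2. Compute $\pi_t$ and choose the filter $\varphi_t=\min\{1,w^2/\pi_t\}$.
> 3. Draw $i_t\sim q_t$ and $X_t\sim\nu_{i_t}$. Independently draw $Y_t$ from the ask learner.
> 4. Post $B_t=\min\{X_t,Y_t\}$ and $A_t=\max\{X_t,Y_t\}$.
> 5. Set $\widehat\ell_{t,i}=\int\widehat\ell_t\,d\nu_i$ using (5), and likewise for the ask learner.

If $w<2T^{-1/3}$, TAH ignores the feed. It then uses $\varphi_t=0$, $\gamma=0$, $K=\lceil T^{1/3}\rceil$ and the bandit estimate $\widehat\ell_{t,i}=\mathbf 1\{i_t=i\}\,\ell_t(X_t)/(q_{t,i}+\beta)$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, TAH satisfies, with probability at least $1-\delta$,*
$$R_T\le C\big(L+\log(T/\delta)\big)\,\Psi_T(k,c).$$

TAH needs to know neither $\delta$, nor $L$, nor which part of Assumption 1 holds. Integrating the tail gives $\mathbb E[R_T]\le C(L+\log T)\Psi_T(k,c)$. For the complete free book, Theorem 2 recovers the bound $O(\sqrt T\log(T/\delta))$ of Vischi et al. (2026).

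## 4 A Matching Lower Bound for Every Feed

A maker could try to improve on TAH by probing the book with its ask, by adapting its filter, or by drawing conclusions from the absence of messages. None of these improves the rate.

**Theorem 3.** *There is a universal $c_0>0$ such that the following holds for all $k$, $c$ and $T\ge2$. For every algorithm under Assumption 2, there is an environment with $M_t\equiv1$ and i.i.d. valuations of density at most $3$ in which*
$$\mathbb E[R_T]\ge c_0\,\Psi_T(k,c).$$

These environments satisfy both parts of Assumption 1. Hence the minimax regret under 1(a), and under 1(b) with $L=3$, lies between $c_0\Psi_T$ and $C\Psi_T\log T$. For every feed, adaptive prices cost at most a logarithmic factor more than a known constant price.

The construction starts from the equal-revenue idea of Kleinberg and Leighton (2003). A flat revenue curve would not suffice here, because the maker could move its bid next to any order at no cost. We use a sawtooth curve whose equally good peaks are $w$ apart. The valuations that identify the best peak lie in the valleys between peaks. The maker must either watch them from distance of order $w$, or lose order $w$ per round to come closer.

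The same proofs cover a budget of $n$ messages in expectation in place of a fee. Replacing $w_c$ by $\sqrt{n/T}$ turns the term $c^{1/5}T^{3/5}$ into $T^{3/4}n^{-1/4}$.

## 5 Feeds with Hidden Orders

Traders can hide orders, and whether they do may depend on their valuation. The maker then knows the reporting probabilities only approximately.

**Assumption 3 (Hidden orders).** Assumption 2 holds with the probability (3) multiplied by an unknown factor $\chi_t\in[1-\zeta,1]$. The factor may depend on the past, on $(V_t,M_t)$ and on the current quotes. The maker knows $\zeta\in[0,1]$.

We add $w_\zeta=(\zeta^2T)^{-1/3}$ to the inner minimum that defines $w_\star$ in (4). Then $\sqrt{T/w_\star}$ is within a factor $3$ of
$$\Psi_T(k,c,\zeta):=\min\Big\{T^{2/3},\ \min\big\{\sqrt{T/\rho},\ T^{4/7}\kappa^{-1/7}\big\}+c^{1/5}T^{3/5}+\zeta^{1/3}T^{2/3}\Big\}.$$

**Theorem 4.** *Under Assumptions 1 and 3, TAH with this value of $w_\star$ satisfies the bound of Theorem 2 with $\Psi_T(k,c,\zeta)$ in place of $\Psi_T(k,c)$. If $k(1/16)\le1/2$, the lower bound of Theorem 3 also holds under Assumption 3 with $\Psi_T(k,c,\zeta)$.*

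The condition holds, for example, for every sampling rate up to $1/2$ and every depth below $1/16$. For such feeds, selective hiding of a constant fraction of orders restores the rate $T^{2/3}$. Small amounts of hiding do little harm, because messages are used only inside windows. The resulting bias is $O(\zeta w)$ per round, where an estimate of $F$ from messages alone could have bias of order $\zeta$.

## 6 Related Work

Regret minimization for market making goes back at least to Abernethy and Kale (2013). We use the reward of Cesa-Bianchi et al. (2025) and generalize the feedback of Maran and Restelli (2026). The closest algorithm is that of Vischi et al. (2026), who run two exponential-weights learners with sorted quotes and implicit exploration. We keep that architecture. Their estimator reconstructs the loss of every quote inside the spread, which is impossible once the feed is partial. Maran et al. (2026) study complete order-book feedback under inventory constraints. Table 1 places the earlier rates within (1).

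**Table 1.** Minimax regret up to logarithmic factors. Each rate is capped at $T^{2/3}$, and $c=0$ except in the last row. The exponent $s>1$ is fixed.

| Feed | $k(u)$ | Regret | Source |
|---|---|---|---|
| None | $0$ | $T^{2/3}$ | Cesa-Bianchi et al. (2025) |
| Complete | $1$ | $\sqrt T$ | Maran and Restelli (2026); Vischi et al. (2026) |
| Sampled | $p$ | $\sqrt T\,p^{-1/4}$ | Theorems 2 and 3 |
| Limited depth | $\mathbf 1\{u\le D\}$ | $\min\{\sqrt{T/D},\ T^{4/7}D^{-1/7}\}$ | Theorems 2 and 3 |
| Power law | $\min\{1,(D/u)^s\}$ | $\min\{\sqrt T\,D^{-s/(2s+2)},\ T^{4/7}D^{-1/7}\}$ | Theorems 2 and 3 |
| Complete, fee $c$ | $1$ | $\sqrt T+c^{1/5}T^{3/5}$ | Theorems 2 and 3 |

The bid side of the problem is a first-price auction. Censored feedback in such auctions was studied by Han et al. (2020) and Cesa-Bianchi et al. (2024). Closest in spirit are Foscari et al. (2026), who consider stochastic first-price auctions in which shill bids mask the report that follows a loss. Useful reports then arrive intermittently, and the regret lies between $\sqrt T$ and $T^{2/3}$. Our sampled feed with i.i.d. valuations and a known price is the analogue of their problem. We claim no priority for the interpolation in that special case, nor for the general idea of combining trade indicators with sparse reports. Our contribution is the characterization for every kernel and fee, against adaptive environments.

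Side observations have been studied through feedback graphs (Mannor and Shamir, 2011; Alon et al., 2015), and costly observations by Cesa-Bianchi et al. (2005) and Seldin et al. (2014). In those models an observation reveals the losses of some actions. Here a message is used for differences between neighbouring losses, which have much smaller variance. Splitting a loss into a coarse term and local corrections is also the principle of algorithmic chaining (Cesa-Bianchi et al., 2017).

## 7 Conclusions

In the worst case, and up to one logarithmic factor, the value of a feed is determined by its mass, its reach and its fee. Trades and messages complement each other. At unit fee, trades alone give regret $T^{2/3}$. Buying $n$ messages to estimate $F$ directly gives the bound $n+T/\sqrt n$, which is no better. Using both gives $T^{3/5}$.

**Future works.** We have not removed the factor $\log T$, optimized the dependence on $L$ or the running time, or found the exact cost of hidden orders when $k(1/16)>1/2$. Feeds also differ in latency and in how coarsely they aggregate prices. It would be useful to know whether these features add further terms to (1).

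## Appendix A. Proofs from Section 3

We work under Assumption 3, with $w=w_\star$ as defined in Section 5. Theorem 2 is the case $\zeta=0$. Let $\mathbb E_t$ denote expectation given the past and $\mathcal D_t$. Write $J_t(b,a)=J_t^{\rm bid}(b)+J_t^{\rm ask}(a)$, according to the two terms of $r$.

The first lemma adapts the swapping argument of Cesa-Bianchi et al. (2025) to our rule for ties.

**Lemma 1.** *Almost surely $(B_t,A_t)\in\mathcal U$, the feedback determines $\mathbf 1\{V_t\le X_t\}$ and $\mathbf 1\{V_t\ge Y_t\}$, and $J_t(B_t,A_t)\ge J_t^{\rm bid}(X_t)+J_t^{\rm ask}(Y_t)$.*

*Proof.* Given the past, $X$, $Y$ and $(V,M)$ are independent. The only atom of $X$ is $1$, and the only atom of $Y$ is $0$. So almost surely $X\ne Y$, the equality $V=X$ forces $X=1$, and the equality $V=Y$ forces $Y=0$.

If $X=1$, then $\mathbf 1\{V\le X\}=1$. Otherwise $V\ne X$, and the trade outcome at the quote $X$ shows on which side $V$ lies. The argument for $Y$ is symmetric.

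If $X<Y$, the claimed inequality is an equality. If $X>Y$ and $V\notin\{X,Y\}$, checking the three positions of $V$ gives $r(Y,X;V,M)-r(X,Y;V,M)=X-Y>0$. If $V=X=1$ or $V=Y=0$, then $r(Y,X;V,M)\ge0\ge Y-X=r(X,Y;V,M)$. Now integrate over $(V,M)$. ∎

**Lemma 2.** *For every $b\in[0,1]$ there is an arm $i$ with*
$$\sum_t\int J_t^{\rm bid}\,d\nu_i\ge\sum_tJ_t^{\rm bid}(b)-(1+L)\,T\,(2/K+\gamma w).$$

*Proof.* For $i=\lceil Kb\rceil$ and $X\sim\nu_i$, we have $X\ge b$ and $\mathbb E[X-b]\le2/K+\gamma w$. Under Assumption 1(b), each $J_t^{\rm bid}$ is $(1+L)$-Lipschitz, and the claim follows.

Under Assumption 1(a), $\sum_tJ_t^{\rm bid}(x)=TF(x)(\bar M-x)$, where $\bar M$ is the average price. A bid above $\bar M$ does no better than the bid $0$, so we may assume $b\le\bar M$. Then $F(X)(\bar M-X)\ge F(b)(\bar M-b)-(X-b)$, which gives the claim. ∎

The next lemma is a form of the implicit-exploration analysis of Neu (2015).

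**Lemma 3.** *Let $\ell_{t,i}$ and $\sigma_{t,i},\psi_{t,i}\ge0$ be determined by the past and $\mathcal D_t$. Suppose that $0\le\eta\widehat\ell_{t,i}\le1$ and that, for constants $\Lambda$ and $\Gamma$,*
$$\mathbb E_t\widehat\ell_{t,i}=\ell_{t,i}-4\eta\sigma_{t,i}-\psi_{t,i},\qquad\mathbb E_t\widehat\ell_{t,i}^{\,2}\le4\sigma_{t,i},\qquad\langle q_t,\sigma_t\rangle\le\Lambda,\qquad\langle q_t,\psi_t\rangle\le\Gamma .$$
*Then, with probability at least $1-\delta$,*
$$\sum_t\langle q_t,\ell_t\rangle-\min_i\sum_t\ell_{t,i}\le(6\eta\Lambda+\Gamma)T+\frac2\eta\log\frac{2(K+1)}\delta .$$

*Proof.* Since $e^y\le1+y+y^2$ on $[0,1]$, we have $\mathbb E_te^{\eta\widehat\ell_{t,i}}\le1+\eta\ell_{t,i}\le e^{\eta\ell_{t,i}}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\sum_t(\widehat\ell_{t,i}-\ell_{t,i})\le\frac1\eta\log\frac{2(K+1)}\delta\qquad\text{for all }i.$$

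Let $\Phi_t=\frac1{K+1}\sum_i\exp(-\eta\sum_{\tau\le t}\widehat\ell_{\tau,i})$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\frac{\mathbb E_t\Phi_t}{\Phi_{t-1}}=\sum_iq_{t,i}\,\mathbb E_te^{-\eta\widehat\ell_{t,i}}\le\exp\big(-\eta\langle q_t,\ell_t\rangle+6\eta^2\Lambda+\eta\Gamma\big).$$
Thus $\Phi_t\exp\big(\eta\sum_{\tau\le t}(\langle q_\tau,\ell_\tau\rangle-6\eta\Lambda-\Gamma)\big)$ is a nonnegative supermartingale started at $1$. With probability at least $1-\delta/2$, its final value is at most $2/\delta$. Bounding $\Phi_T$ below by its $i$-th term then gives
$$\sum_t\big(\langle q_t,\ell_t\rangle-\widehat\ell_{t,i}\big)\le(6\eta\Lambda+\Gamma)T+\frac1\eta\log\frac{2(K+1)}\delta\qquad\text{for all }i.$$
Adding the two bounds proves the lemma. ∎

**Proof of Proposition 1.** Note that $T\ge8$, because $2T^{-1/3}\le w\le1$. For $v\in(0,1)$, put
$$\pi^-(v)=\mathbb E[\mathbf 1\{X<v\}k(v-X)],\qquad\pi^+(v)=\mathbb E[\mathbf 1\{X>v\}k(X-v)].$$
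The price $v$ is inside the spread when $X$ and $Y$ lie on opposite sides of it. Its distance to the nearer quote is then at most $|X-v|$. By independence and monotonicity of $k$,
$$\pi(v)\ge\pi^-(v)\,\mathbb P(Y>v)+\pi^+(v)\,\mathbb P(Y<v)\ge\min\{\pi^-(v),\pi^+(v)\}.$$

*Case $w\le\rho$.* By (2), $w^2\le\int_w^1k=\int_w^1uk(u)\,\frac{du}u$. Since $\int_w^1du/u\le\log T$, some $\lambda\in[w,1]$ satisfies $\lambda k(\lambda)\ge w^2/\log T$. Blocks have length at most $\lambda$, so for $v\in I$,
$$\pi^-(v)\ge k(\lambda)\,m_I\,\alpha(v),\qquad\pi^+(v)\ge k(\lambda)\,m_I\,(1-\alpha(v)).$$
Both are at least $k(\lambda)h(v)$, as required.

*Case $w>\rho$.* Take $\lambda=w$. Here $w\le w_k$ means $\kappa\ge T^{1/2}w^{7/2}=w^2/\gamma\ge2w^2$. Also $\int_w^1k\le\rho^2\le w^2$. Hence $G:=\int_0^wk\ge\kappa/2$, and so $\gamma G\ge w^2/2$.

Let $d=v-X_0$ and $Q=\mathbb E[\mathbf 1\{d>0\}e^{-d/w}]$. The event $v-w<X<v$ requires $d>0$ and $\xi>d-w$. Given $X_0$, the latter has probability at most $e^{1-d/w}$. Therefore
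$$h(v)\le\nu\big((v-w,v)\big)\le e\,Q .$$

Now condition on $X_0$ with $d>0$. A shift $\xi=d+u$ with $0<u\le w$ gives $0<X-v\le u$. So the conditional contribution to $\pi^+(v)$ is at least
$$\frac\gamma w\int_0^we^{-(d+u)/w}k(u)\,du\ge\frac{\gamma G}{ew}\,e^{-d/w}.$$
The conditional contribution to $\pi^-(v)$ equals
$$(1-\gamma)k(d)+\frac\gamma w\int_0^de^{-(d-u)/w}k(u)\,du\ \ge\ \frac\gamma w\,e^{-d/w}\Big(wk(d)+\int_0^dk\Big)\ \ge\ \frac{\gamma G}{w}\,e^{-d/w}.$$
The first inequality uses $1-\gamma\ge\gamma$, and the second uses monotonicity of $k$. Taking expectations,
$$\pi(v)\ge\frac{\gamma G}{ew}\,Q\ge\frac{w^2}{2e^2}\cdot\frac{h(v)}\lambda .$$
Since $2e^2<15$ and $\log T\ge1$, the claim follows. ∎

**Lemma 4.** *Let $w\ge2T^{-1/3}$. Fix a round, and condition on the past and on $(V,M)$. There are functions $\sigma,\psi\ge0$ such that, for $x=1$ and for every $x$ in a block,*
$$0\le\eta\widehat\ell(x)\le1,\qquad\mathbb E\,\widehat\ell(x)=\ell(x)-\beta\sigma(x)-\psi(x),\qquad\mathbb E\,\widehat\ell(x)^2\le4\sigma(x).$$
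*Moreover, $\int\sigma\,d\nu\le C\log(T)/w$ and $\int\psi\,d\nu\le2e\zeta w$.*

*Proof.* For $x=1$, take $\sigma(1)=\ell(1)/(1+\beta)\le2$ and $\psi(1)=0$. Now let $x$ lie in a block $I$.

*Mass of the windows.* In the coordinate $z$, the restriction of $\nu$ to $I$ has density $h$, and $\frac{d}{dz}\log h=1-2\alpha\in[-1,1]$. Since $\theta_I\le w/\lambda\le1$,
$$\theta_Ih(x)/e\le\nu(W^\pm(x))\le e\,\theta_Ih(x).\tag{6}$$

*Sign and support of $\ell^{\rm bk}$.* If $M\ge x$, the window lies to the right of $x$, so $H_x(V)\ge\mathbf 1\{V\le x\}$. If $M<x$, it lies to the left, and the inequality is reversed. In both cases $\ell^{\rm bk}(x)\in[0,1]$.

Moreover, $\ell^{\rm bk}(x)=0$ unless $V\in I$ and $|z(V)-z(x)|\le\theta_I$. Hence $\int\ell^{\rm bk}d\nu=0$ if $V$ lies in no block. If $V$ lies in a block $I'$, then (6) and $h(V)\le m_{I'}$ give
$$\int\ell^{\rm bk}\,d\nu\le2e\,\theta_{I'}h(V)\le2e\,w\min\{1,\ h(V)/\lambda\}.\tag{7}$$

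*Moments.* Let $S_1,S_2\ge0$ be the two terms of (5), and define
$$\sigma_1(x)=\frac{\ell^{\rm tr}(x)}{\nu(W(x))+\beta},\qquad\sigma_2(x)=\frac{\ell^{\rm bk}(x)}{\bar\pi(V)+\beta},\qquad\sigma=\sigma_1+\sigma_2 .$$
The numerator of $S_1$ lies in $[0,2]$ and has mean $\nu(W(x))\,\ell^{\rm tr}(x)$. Thus $\mathbb ES_1=\ell^{\rm tr}-\beta\sigma_1$ and $\mathbb ES_1^2\le2\sigma_1$.

The probability of $O=1$ lies between $(1-\zeta)\bar\pi(V)$ and $\bar\pi(V)$. Thus $\mathbb ES_2=\ell^{\rm bk}-\beta\sigma_2-\psi$ for some $0\le\psi\le\zeta\ell^{\rm bk}$, and $\mathbb ES_2^2\le\sigma_2$.

It follows that $\mathbb E\widehat\ell^{\,2}\le2\mathbb ES_1^2+2\mathbb ES_2^2\le4\sigma$. Also $\eta\widehat\ell\le3\eta/\beta<1$. The bound on $\int\psi\,d\nu$ follows from (7).

*The integral of $\sigma_1$.* Under $\nu$ conditioned on $I$, the variable $\alpha$ is uniform on $(0,1)$. By (6),
$$\int_I\sigma_1\,d\nu\le\int_0^1\frac{2m_I\,d\alpha}{\theta_Im_I\alpha(1-\alpha)/e+\beta}\le4\int_0^{1/2}\frac{m_I\,d\alpha}{\theta_Im_I\alpha/(2e)+\beta}\le\frac{8e}{\theta_I}\log(1+1/\beta).$$
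We have $\sum_I1/\theta_I\le(\lambda\lceil1/\lambda\rceil+1)/w\le3/w$ and $1/\beta\le T$. The sum over blocks is therefore at most $C\log(T)/w$.

*The integral of $\sigma_2$.* It vanishes if $V$ lies in no block. Otherwise, since $w\ge2T^{-1/3}$ implies $w\le w_k$, Proposition 1 gives
$$\bar\pi(V)\ge\frac{w^2}{15\log T}\min\{1,\ h(V)/\lambda\}.$$
Together with (7), this yields $\int\sigma_2\,d\nu\le30e\log(T)/w$. ∎

**Proof of Theorem 2.** Put $\ell_{t,i}=1-\int J_t^{\rm bid}\,d\nu_i$. By Lemma 1, the estimates can be computed from the feedback.

Suppose first that $w\ge2T^{-1/3}$, so that $w\le\min\{w_k,w_c,w_\zeta\}$. Integrate the conclusions of Lemma 4 over $x\sim\nu_i$ and over $(V_t,M_t)\sim\mathcal D_t$, using $\widehat\ell_{t,i}^{\,2}\le\int\widehat\ell_t^{\,2}\,d\nu_i$. The hypotheses of Lemma 3 then hold with $\Lambda=C\log(T)/w$ and $\Gamma=2e\zeta w$. Since $w\le w_\zeta$, we have $\Gamma T\le2e\sqrt{T/w}$.

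If $w<2T^{-1/3}$, the hypotheses hold with $\sigma_{t,i}=\ell_{t,i}/(q_{t,i}+\beta)$ and $\psi_{t,i}=0$. In that case $\Lambda=2(K+1)\le C/w$ and $\Gamma=0$.

In both cases, Lemma 3 with $\eta=\sqrt{w/T}$ gives, with probability at least $1-\delta$,
$$\sum_t\langle q_t,\ell_t\rangle-\min_i\sum_t\ell_{t,i}\le C\sqrt{T/w}\,\log(T/\delta).$$
The variable $1-J_t^{\rm bid}(X_t)\in[0,2]$ has conditional mean $\langle q_t,\ell_t\rangle$. By the Azuma–Hoeffding inequality, its sum exceeds $\sum_t\langle q_t,\ell_t\rangle$ by at most $\sqrt{2T\log(1/\delta)}$, with probability at least $1-\delta$. In both cases we also have $T(2/K+\gamma w)\le C\sqrt{T/w}$. Lemma 2 now yields
$$\sup_b\sum_t\big(J_t^{\rm bid}(b)-J_t^{\rm bid}(X_t)\big)\le C\big(L+\log(T/\delta)\big)\sqrt{T/w}.$$
By symmetry the same holds for the ask learner. By Lemma 1, the regret before fees is at most the sum of the two bounds.

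No fees are paid when $w<2T^{-1/3}$. Otherwise $\mathbb E_tO_t\le w^2$, so $\mathbb E_te^{O_t}\le e^{2w^2}$. Hence $\sum_tO_t\le2w^2T+\log(1/\delta)$ with probability at least $1-\delta$. Since $w^2T\ge1$ and $w\le w_c$, we have $c\le cw^2T\le\sqrt{T/w}$. The fees are therefore at most $(2+\log(1/\delta))\sqrt{T/w}$.

A union bound over the five events, with $\delta/5$ in place of $\delta$, completes the proof. ∎

## Appendix B. Proofs from Section 4

**The instances.** Let $M_t\equiv1$. Fix an integer $N\ge9$, and in this appendix let $w=1/(4N)$. Put $x_j=1/4+jw$ for $0\le j\le N$. The base density is
$$f_0(v)=\begin{cases}4/3,&v\in[0,1/4],\\[2pt] \dfrac1{2(1-x_{j-1})(1-x_j)},&v\in[x_j-w/2,\ x_j],\quad1\le j\le N,\\[6pt] 1,&v\in(1/2,1],\\[2pt] 0,&\text{elsewhere.}\end{cases}$$
The values in the second line lie in $[8/9,2]$. The c.d.f. satisfies $F_0(x_j)=\frac1{4(1-x_j)}$, and $F_0(x)=x$ for $x\ge1/2$. In particular $1/3\le F_0\le1/2$ on $[1/4,1/2]$.

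The function $F_0(b)(1-b)$ equals $1/4$ at every $x_j$. It increases on $[0,1/4]$ and decreases on $[1/2,1]$. On the left half of $[x_{j-1},x_j]$ its slope is $-F_0\le-1/3$. On the right half its slope is $f_0(b)(1-b)-F_0(b)\ge2/3-1/2=1/6$. So the optimal reward is $1/4$, and the regret per round of $(b,a)$ is
$$\Delta(b,a)=\big[\tfrac14-F_0(b)(1-b)\big]+(1-F_0(a))(1-a),$$
a sum of two nonnegative terms.

Let $Z_j=[x_j-w/2,\ x_j-w/4]$ and $Z=\bigcup_{j=1}^NZ_j$. The formula for $\Delta$ and the slopes above give
$$\Delta\ge1/16\ \text{ if }a\le3/4,\qquad\qquad\Delta\ge w/48\ \text{ if }b\text{ or }a\text{ is within }w/8\text{ of }Z.\tag{8}$$

Fix $\epsilon>0$ such that $\vartheta:=9\epsilon/(2w)\le1/2$. For $1\le j\le N-1$, instance $j$ has density
$$f_j=f_0+g_j,\qquad g_j=\frac{4\epsilon}w\big(\mathbf 1_{Z_j}-\mathbf 1_{Z_{j+1}}\big).$$
Then $|g_j|\le\vartheta f_0$, so $f_0/2\le f_j\le3$. The function $G_j=F_j-F_0$ takes values in $[0,\epsilon]$ and equals $\epsilon$ at $x_j$. It vanishes outside
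$$I_j=(x_j-w/2,\ x_{j+1}-w/4)\subset(1/4,1/2).$$
Every point lies in at most two of the intervals $I_j$.

In instance $j$, the quotes $(x_j,1)$ earn at least $1/4+\epsilon/2$. Selling is never profitable, so any quotes with $b\notin I_j$ earn at most $1/4$. If $\tau_j$ counts the rounds with $B_t\in I_j$, then
$$\mathbb E_j[R_T]\ge\frac\epsilon2\,\big(T-\mathbb E_j\tau_j\big).\tag{9}$$

The next lemma bounds the information in one round for an arbitrary reporting rule. It therefore covers every kernel and every filter.

**Lemma 5.** *Fix $(b,a)\in\mathcal U$, and suppose that a valuation $v\in(b,a)$ is reported with probability $\omega(v)$. Let $Q_j$ be the law of the observation in instance $j$. Put $P_{\rm msg}=\int_b^a\omega f_0$ and $P_Z=\int_{Z\cap(b,a)}\omega f_0$. Then*
$$\sum_{j=1}^{N-1}\mathrm{KL}(Q_0\|Q_j)\le C\epsilon^2\Big(1+\frac{\Delta(b,a)+P_{\rm msg}}w+\frac{P_Z}{w^2}\Big).$$

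*Proof.* Since $Q_j\ge Q_0/2$,
$$\mathrm{KL}(Q_0\|Q_j)\le\int\frac{(dQ_j-dQ_0)^2}{dQ_j}\le2\int\frac{(dQ_j-dQ_0)^2}{dQ_0}.\tag{10}$$
We sum the last integral over $j$, treating the four kinds of observation separately and reading $0/0$ as $0$.

*Buy and sell.* These contribute $G_j(b)^2/F_0(b)$ and $G_j(a)^2/(1-F_0(a))$. Their sums over $j$ are at most $6\epsilon^2$ and $4\epsilon^2$.

*Message.* Let $p_j=\int_{(Z_j\cup Z_{j+1})\cap(b,a)}\omega f_0$, so that $\sum_jp_j\le2P_Z$. The contribution is $\int_b^a\omega g_j^2/f_0\le\vartheta^2p_j$. Its sum is at most $2\vartheta^2P_Z$.

*No trade and no message.* The contribution is $d_j^2/P_{\rm sil}$, where
$$P_{\rm sil}=\int_b^a(1-\omega)f_0,\qquad d_j=\int_b^a(1-\omega)g_j .$$
We always have $|d_j|\le\min\{\epsilon,\ \vartheta P_{\rm sil}\}$.

If neither quote lies in $I_j$, then $\int_b^ag_j=G_j(a)-G_j(b)=0$. Hence $|d_j|=|\int_b^a\omega g_j|\le\vartheta p_j$, and so $d_j^2/P_{\rm sil}\le\vartheta^2p_j$. These indices contribute at most $2\vartheta^2P_Z$ in total.

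At most four indices remain, and if there are any, then $b<1/2$. If $P_{\rm sil}\ge1/8$, each contributes at most $8\epsilon^2$. Otherwise each contributes at most $\vartheta\epsilon$, and there are two possibilities:

- $a\le3/4$, in which case $16\Delta\ge1$ by (8);
- $a>3/4$, in which case $P_{\rm sil}+P_{\rm msg}\ge1/4$ and so $8P_{\rm msg}\ge1$.

In all cases, each remaining index contributes at most $8\epsilon^2+\vartheta\epsilon(16\Delta+8P_{\rm msg})$. Adding the contributions and substituting $\vartheta=9\epsilon/(2w)$ proves the lemma. ∎

**Proof of Theorem 3.** Take $N=\max\{9,\lfloor1/(32w_\star)\rfloor\}$. Then $w\le16w_\star$, and either $w=1/36$ or $w\ge8w_\star$. In both cases $Tw^3\ge36^{-3}$. Set
$$\epsilon=\epsilon_0/\sqrt{wT},$$
where $\epsilon_0\le1$ is a small universal constant. For small enough $\epsilon_0$ we have $\vartheta=\frac92\epsilon_0(Tw^3)^{-1/2}\le1/2$, and in particular $\epsilon\le w$.

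In instance $0$, let $\bar R=\mathbb E_0\sum_t\Delta(B_t,A_t)$. Let $n$ be the expected number of messages, and $n_Z$ the expected number of messages with $V_t\in Z$. If $\mathbb E_0[R_T]=\bar R+cn\ge\epsilon T$, the theorem is proved. So assume that
$$\bar R\le\epsilon T,\qquad cn\le\epsilon T.$$

Let $\mathbb P_j$ be the joint law of the algorithm's random seed and all its observations in instance $j$. By the chain rule, Lemma 5 and $1/(N-1)\le8w$,
$$\overline{\mathrm{KL}}:=\frac1{N-1}\sum_{j=1}^{N-1}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\epsilon^2\big(wT+\bar R+n+n_Z/w\big).\tag{11}$$
We claim that $n+n_Z/w\le CwT$. One of the following three cases holds.

*Case $w=1/36$.* The claim follows from $n_Z\le n\le T$.

*Case $w\ge8w_c$.* Here $c\ge w^{-5/2}T^{-1/2}$, so $n_Z\le n\le\epsilon T/c\le w^2T$.

*Case $w\ge8w_k$.* For any filter, $\omega(v)\le k(v-b)+k(a-v)$. Since $f_0\le2$ and $\kappa\le\rho+\rho^2\le w/4$, we get $P_{\rm msg}\le4\kappa\le w$. Thus $n\le wT$.

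If both quotes are farther than $w/8$ from $Z$, then $w/8\ge\rho$ gives $P_Z\le4\int_{w/8}^1k\le4\rho^2\le w^2$. Otherwise (8) gives $P_Z\le4\kappa\le192\,\kappa\Delta/w$. Since $\kappa\le T^{1/2}w^{7/2}$,
$$n_Z\le w^2T+192\,\kappa\,\epsilon T/w\le193\,w^2T .$$
This proves the claim.

As $\bar R\le wT$, (11) gives $\overline{\mathrm{KL}}\le C\epsilon^2wT=C\epsilon_0^2$, with $C$ independent of $\epsilon_0$. Choose $\epsilon_0$ so that this is at most $1/8$. Since $\sum_j\tau_j\le2T$, the inequalities of Pinsker and Jensen give
$$\frac1{N-1}\sum_{j=1}^{N-1}\frac{\mathbb E_j\tau_j}T\le\frac2{N-1}+\sqrt{\overline{\mathrm{KL}}/2}\le\frac12 .$$
By (9), some instance $j$ satisfies
$$\mathbb E_j[R_T]\ge\frac{\epsilon T}4\ge\frac{\epsilon_0}{16}\sqrt{T/w_\star}\ge\frac{\epsilon_0}{48}\,\Psi_T(k,c).\qquad∎$$

## Appendix C. Proofs from Section 5

**Proof of Theorem 4.** The upper bound was proved in Appendix A.

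For the lower bound, follow the proof of Theorem 3 with the value of $w_\star$ from Section 5. The three cases treated there go through with $\chi_t\equiv1$. The only new case is $w\ge8w_\zeta$. In that case $(Tw^3)^{-1/2}\le\zeta$, so $\vartheta\le\zeta/4$ provided that $\epsilon_0\le1/18$.

Let instance $0$ use the constant factor $\chi^{(0)}=1-\zeta/2$. Let instance $j$ use
$$\chi^{(j)}(v)=\chi^{(0)}f_0(v)/f_j(v)\quad\text{for }v\in Z,$$
and $\chi^{(0)}$ elsewhere. Because $|f_j/f_0-1|\le\zeta/4$ on $Z$, these factors lie in $[1-\zeta,1]$. For any quotes and any filter, messages now have the same density in all instances, so they contribute nothing to (10). Buys and sells contribute at most $10\epsilon^2$, as before.

Let $P_{\rm sil}$ be the probability of no trade and no message in instance $0$. In instance $j$ this probability changes by $d_j=G_j(a)-G_j(b)$, and $|d_j|\le\epsilon$. Since $\chi^{(0)}=1-\zeta/2$,
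$$|d_j|\le\vartheta\int_b^af_0\le\frac\zeta4\int_b^af_0\le\frac{P_{\rm sil}}2 .$$
Hence $Q_j\ge Q_0/2$ still holds, and (10) applies.

At most four indices have $d_j\ne0$, and if there are any, then $b<1/2$. There are two possibilities.

- If $a\le3/4$, then $d_j^2/P_{\rm sil}\le\epsilon/2\le8\epsilon\Delta$ by (8).
- If $a>3/4$, the valuations in $[9/16,11/16]$ have probability $1/8$ and lie inside the spread, at distance at least $1/16$ from both quotes. As $k(1/16)\le1/2$, we get $P_{\rm sil}\ge1/16$ and $d_j^2/P_{\rm sil}\le16\epsilon^2$.

Thus $\sum_j\mathrm{KL}(Q_0\|Q_j)\le C(\epsilon^2+\epsilon\Delta)$ in every round. As before, we may assume $\bar R\le\epsilon T$. In place of (11) we obtain
$$\overline{\mathrm{KL}}\le Cw\big(\epsilon^2T+\epsilon\bar R\big)\le C\epsilon_0^2 .$$
The last step of the proof of Theorem 3 now gives an instance with $\mathbb E[R_T]\ge\frac{\epsilon_0}{48}\Psi_T(k,c,\zeta)$. ∎
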